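\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The alternating HLWB algorithm without uniqueness]{Convergence of the alternating simultaneous Halpern--Lions--Wittmann--Bauschke algorithm without uniqueness or compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The alternating simultaneous Halpern--Lions--Wittmann--Bauschke algorithm seeks a best approximation pair for two intersections of closed convex sets, using only projections onto the individual sets. Censor, Mansour and Reem proved its convergence when the space is Euclidean, the sets are compact and the pair is unique, and asked whether these assumptions can be removed. Keeping the algorithm unchanged, we show that compactness is superfluous in their theorem, and we prove a Hilbert space version of it. We then remove uniqueness. For semialgebraic sets with a nonempty bounded solution set, the algorithm converges with the steering parameters $(t+2)^{-\gamma}$ for all $0<\gamma\le1$ under a Slater-type condition, and for $0<\gamma<1/2$ with no such condition. With the parameters $c/(t+1+c)$, $c>1$, all three assumptions can be dropped together for a class of sets which contains polyhedra and smooth sets with a Slater point. Examples show that some restrictions on the sets and on the parameters are unavoidable.
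\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background:}
Let $A=\bigcap_{i=1}^IA_i$ and $B=\bigcap_{j=1}^JB_j$ be nonempty intersections of closed convex subsets of a real Hilbert space. A best approximation pair is a pair $(a,b)\in A\times B$ with $\|a-b\|=\operatorname{dist}(A,B)$. The classical method for finding one, due to Cheney and Goldstein \cite{CG}, projects alternately onto $A$ and $B$. Often, however, only the projections onto the sets $A_i$ and $B_j$ are available.

Aharoni, Censor and Jiang \cite{ACJ} replaced each projection onto an intersection by a finite sweep of the Halpern--Lions--Wittmann--Bauschke (HLWB) iteration, in its cyclic form. They proved convergence for polyhedra in a Euclidean space. When the pair is not unique, they need a growth condition on the lengths of the sweeps, which they meet by geometric growth. Censor, Mansour and Reem \cite{CMR} introduced the alternating simultaneous HLWB (A-S-HLWB) algorithm, whose $n$th sweep on each family has $n$ steps. Their main theorem gives convergence when the space is Euclidean, all the sets are compact, and the best approximation pair is unique. In \cite[Section 7]{CMR} they ask about the removal of each of these assumptions.

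Later, Reem and Censor \cite{RC} found further conditions which imply uniqueness, and Censor and Reem \cite{CR} extended the method to more than two intersections. The convergence theorem of \cite{CR} again requires finite dimension, compactness, and hypotheses which force uniqueness. Bauschke, Singh and Wang \cite{BSW} proposed other algorithms for the problem, among them Douglas--Rachford splitting, whose standard convergence theory requires the existence of a dual solution. We know of no earlier convergence theorem for the A-S-HLWB algorithm in which any of the three assumptions is dropped.

Our main result, Theorem \ref{thm:main}, deals with all three. Its first part contains the theorem of \cite{CMR} and needs no compactness, and its second part is a Hilbert space version. The remaining three parts allow infinitely many best approximation pairs. One of them holds in any Hilbert space and allows an unbounded solution set. Another covers the customary steering parameters $1/2,1/3,1/4,\ldots$. The last needs no constraint qualification.

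The difficulty in the absence of uniqueness is that the errors of the sweeps are not summable. Even for a single half-space, the error of the $n$th sweep is proportional to the last steering parameter used. The iterates may therefore drift along the solution set, and Section \ref{sec:ex} shows that sometimes they do so forever. We control the drift by viewing an HLWB step as a gradient step and comparing the iterates with slightly infeasible points.

We borrow several ideas. The accumulation point argument in the Euclidean case comes from \cite{ACJ,CMR}. Comparison with a path of penalized minimizers of finite length is due to Attouch and Cominetti \cite{AC,Com}. The last step of our proof for the parameters $1/(t+2)$ is in the spirit of Bruck's demipositivity \cite{Bruck}. Rates for a single HLWB sequence under error bounds appear in \cite{BGBS}; we need only a crude one, which we prove directly.

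\subsection{Paper layout:}
Section \ref{sec:pre} collects notation and known facts. Section \ref{sec:H} introduces a condition on families of sets and verifies it for two classes. Section \ref{sec:op} contains the estimates for one sweep, and Section \ref{sec:alg} describes the algorithm and its bounded orbits. The main theorem is proved in Section \ref{sec:conv}. Examples of divergence appear in Section \ref{sec:ex}, and open questions in Section \ref{sec:end}.

\section{Preliminaries}\label{sec:pre}

Throughout, $\cH$ is a real Hilbert space, called Euclidean if it is finite-dimensional. We write $P_C$ for the projection onto a nonempty closed convex set $C$ and $d(x,C)$ for the distance to it. Standard facts about projections can be found in \cite{BC}. The letter $M$ denotes positive constants which do not depend on the iteration indices and may change from line to line.

Let $\cA=\{A_i\}_{i=1}^I$ and $\cB=\{B_j\}_{j=1}^J$. \textbf{We always assume that a best approximation pair exists.} Let $v$ be the element of least norm in $B-A$, and put
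\[
F:=B\cap(A+v),\qquad S:=P_BP_A .
\]
The best approximation pairs are the pairs $(q-v,q)$ with $q\in F$, and $F$ is the fixed point set of $S$ \cite{BB94,CG}. For $q\in F$ we have $P_Aq=q-v$ and $P_B(q-v)=q$. Hence firm nonexpansiveness of the projections gives
\begin{equation}\label{eq:S}
\begin{split}
\|Sx-q\|^2&\le\|x-q\|^2-\|x-P_Ax-v\|^2-\|Sx-P_Ax-v\|^2\\
&\le\|x-q\|^2-\tfrac12\|x-Sx\|^2 .
\end{split}
\end{equation}

We denote by $\cG=\{C_\ell\}_{\ell=1}^L$ a generic family of closed convex sets with $C:=\bigcap_\ell C_\ell\ne\emptyset$, equipped with positive weights $w_\ell$ whose sum is $1$. Put
\[
T:=\sum_\ell w_\ell P_{C_\ell},\qquad \rho(y):=\Big(\sum_\ell w_\ell\, d(y,C_\ell)^2\Big)^{1/2}.
\]
The function $\rho$ is convex and continuous, and its zero set is $C$. The gradient of $\frac12\rho^2$ is the nonexpansive operator $\mathrm{Id}-T$. Since $\ip{y-P_{C_\ell}y}{P_{C_\ell}z-P_{C_\ell}y}\le0$, we have $\ip{y-P_{C_\ell}y}{z-y}\le d(y,C_\ell)\,(d(z,C_\ell)-d(y,C_\ell))$. By the Cauchy--Schwarz inequality,
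\begin{equation}\label{eq:rho}
\ip{y-Ty}{z-y}\le\rho(y)\big(\rho(z)-\rho(y)\big)\qquad(y,z\in\cH).
\end{equation}

\begin{defn}
The family $\cG$ is \textbf{regular} if it is boundedly linearly regular, that is, on every bounded set we have $d(\cdot,C)\le\kappa\rho$ for some constant $\kappa$.
\end{defn}

A family is regular if $C$ has an interior point, and also if all its members are polyhedra \cite[Section 5]{BB96}. In a Euclidean space it suffices that the polyhedral members and the relative interiors of the other members have a common point \cite{BBL}.

\begin{defn}
A \textbf{steering sequence} is a sequence $\{\tau_t\}_{t=0}^\infty$ in $(0,1)$ with $\tau_t\to0$, $\sum_t\tau_t=\infty$ and $\sum_t|\tau_{t+1}-\tau_t|<\infty$.
\end{defn}

A subset of a Euclidean space is \textbf{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. Such sets form an o-minimal structure, and there are larger o-minimal structures, which contain, for example, the graph of the exponential function. \textbf{Definable} will mean definable in one fixed o-minimal structure on the real field. We use the following facts \cite{BCR,DM}.

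\begin{thm}\label{thm:tame}
\begin{enumerate}[(i)]
\item Sets and functions given by first-order formulas in definable (or semialgebraic) data are definable (or semialgebraic, respectively).
\item A definable real function on a half-line $[\lambda_0,\infty)$ is eventually monotone, and so its sign is eventually constant.
\item A semialgebraic function which tends to $0$ as $\lambda\to\infty$ is $O(\lambda^{-\omega})$ for some $\omega>0$.
\item (\L ojasiewicz) If $f,g$ are continuous semialgebraic functions on a closed ball and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^k\le M|f|$ for some positive integer $k$.
\end{enumerate}
\end{thm}

Part (ii) of the next lemma is a form of Chung's lemma \cite{Chung}.

\begin{lem}\label{lem:seq}
\begin{enumerate}[(i)]
\item If $r_n,s_n,\eta_n\ge0$, $r_n\le r_{n-1}-s_n+\eta_n$ and $\sum\eta_n<\infty$, then $\{r_n\}$ converges and $\sum s_n<\infty$.
\item Let $\theta_t\in[0,1]$ and $\liminf t\theta_t>s>0$. If real numbers $r_t$ satisfy $r_{t+1}\le(1-\theta_t)r_t+M\theta_tt^{-s}$ for $t\ge t_0\ge1$, then $r_t\le M't^{-s}$ for $t\ge t_0$. The constant $M'$ depends on $\{r_t\}$ only through an upper bound for $r_{t_0}$.
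\end{enumerate}
\end{lem}

\begin{proof}
In (i), the nonnegative sequence $r_n+\sum_{i\le n}s_i+\sum_{i>n}\eta_i$ is nonincreasing. In (ii), we have $r_t\le\max\{r_{t_0},M\}$. There is $t_1$ such that $\theta_t(1-M/M')\ge s/t$ for all $t\ge t_1$ and all large $M'$. For such $t$, the bound $r_t\le M't^{-s}$ implies $r_{t+1}\le M't^{-s}(1-s/t)\le M'(t+1)^{-s}$. Choose $M'$ so large that the bound holds up to $t_1$.
\end{proof}

\section{A condition on the families of sets}\label{sec:H}

Let $u\in\cH$ be such that $\ip u\cdot$ attains its maximum over $C$, and let $p\in C$ be a maximizer. We will apply this to
\begin{equation}\label{eq:triples}
(\cG,u,p)=(\cA,v,q-v)\quad\text{and}\quad(\cG,u,p)=(\cB,-v,q),\qquad q\in F.
\end{equation}
Define
\[
\phi_\lambda(y):=\lambda\rho(y)^2-2\ip u{y-p},\qquad \mu:=\inf\{\lambda\phi_\lambda(y)\mid\lambda>0,\ y\in\cH\}.
\]
Neither depends on the choice of $p$. We also use the rescaled function
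\[
\psi_\lambda(\zeta):=\lambda\phi_\lambda(p+\zeta/\lambda)=\big(\lambda\rho(p+\zeta/\lambda)\big)^2-2\ip u\zeta .
\]
It is convex in $\zeta$. It is nonincreasing in $\lambda$, because $\rho$ is convex and nonnegative and $\rho(p)=0$.

\begin{defn}
The pair $(\cG,u)$ satisfies \textbf{Condition (H)} if $\cG$ is regular and there are $\omega>0$ and a bounded family of points $\{z_\lambda\}_{\lambda\ge1}$ with $\lambda\phi_\lambda(z_\lambda)\le\mu+M\lambda^{-\omega}$.
\end{defn}

\begin{prop}\label{prop:H}
Let $\cG$ be regular. Then Condition (H) holds in each of the following cases.
\begin{enumerate}[(i)]
\item The space is Euclidean and the sets $C_\ell$ are semialgebraic.
\item Each $C_\ell$ is either a polyhedron or a set $\{g_\ell\le0\}$, where $g_\ell:\cH\to\mathbb R$ is convex, has a locally H\"older continuous gradient, and takes a negative value.
\end{enumerate}
\end{prop}

\begin{proof}
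Put $\mu(\lambda):=\inf_{\|y-p\|\le1}\lambda\phi_\lambda(y)=\inf_{\|\zeta\|\le\lambda}\psi_\lambda(\zeta)$. By the monotonicity of $\psi_\lambda$, this function decreases to $\mu$ as $\lambda\to\infty$. For $\|y-p\|\le1$ we have $\ip u{y-p}\le\|u\|d(y,C)\le\kappa\|u\|\rho(y)$. Hence $\mu\ge-\kappa^2\|u\|^2$. In case (i) the function $\mu(\lambda)-\mu$ is semialgebraic, so by Theorem \ref{thm:tame}(iii) we may take for $z_\lambda$ a point at which $\mu(\lambda)$ is attained.

In case (ii) there are $\omega\in(0,1]$ and polyhedral cones $K_\ell\supseteq C_\ell-p$ such that $d(p+\xi,C_\ell)\le M\|\xi\|^{1+\omega}$ for all small $\xi\in K_\ell$. This is clear if $C_\ell$ is a polyhedron or contains $p$ in its interior. Otherwise $g_\ell(p)=0$ and $n:=\nabla g_\ell(p)\ne0$, and we take $K_\ell=\{\xi\mid\ip n\xi\le0\}$. Indeed, for small $\xi\in K_\ell$ and $s\ge0$,
\[
g_\ell(p+\xi-sn)\le-s\|n\|^2+M\|\xi-sn\|^{1+\omega},
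\]
and this is nonpositive when $s$ is a suitable fixed multiple of $\|\xi\|^{1+\omega}$.

Put $\psi_\infty(\zeta):=\sum_\ell w_\ell d(\zeta,K_\ell)^2-2\ip u\zeta$. For each fixed $\zeta$ we obtain
\[
\psi_\infty(\zeta)\le\psi_\lambda(\zeta)\le\psi_\infty(\zeta)+O(\lambda^{-\omega}).
\]
Thus $\inf\psi_\infty=\mu>-\infty$. The function $\psi_\infty$ depends only on the component of $\zeta$ in the finite-dimensional span of $u$ and the normals defining the cones. On that span, its minimization is the quadratic program of minimizing $\sum_\ell w_\ell\|\zeta-\xi_\ell\|^2-2\ip u\zeta$ subject to $\xi_\ell\in K_\ell$. A quadratic program with a finite infimum has a solution \cite{FW}. If $\zeta$ is a minimizer, take $z_\lambda:=p+\zeta/\lambda$.
\end{proof}

\section{The simultaneous HLWB operator}\label{sec:op}

\begin{defn}\label{def:Q}
Given $\cG$ and a steering sequence, define
\[
Q_0x:=x,\qquad Q_{t+1}x:=\tau_tx+(1-\tau_t)TQ_tx .
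\]
We call $Q_n$ the \textbf{sweep of length $n$} and $x$ its anchor.
\end{defn}

By induction, $Q_n$ is nonexpansive and fixes every point of $C$. The HLWB theorem \cite[Corollary 30.2]{BC} states that $Q_nx\to P_Cx$ for every $x$.

\begin{rem}
The operator $Q_{n+1}$ is the operator $x\mapsto Q_{\cG,\tau,n,w}[x](x)$ of \cite{CMR}, in which the anchor is fixed during the sweep. Some displays in \cite{CMR} write it as a composition of the operators $\tau_t\mathrm{Id}+(1-\tau_t)T$. Read literally, such compositions need not converge to $P_C$. For the half-planes $\{x_2\le0\}$ and $\{x_1+x_2\le0\}$ and the point $x=(-1,2)$, the first factor decreases the first coordinate and no factor increases it, whereas $P_Cx=(-1,0)$. We use the fixed anchor, for which the HLWB theorem invoked in \cite{CMR} holds.
\end{rem}

In this section $y_t:=Q_tx$, the vectors $u$ and $p$ are as in Section \ref{sec:H}, and
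\begin{gather*}
\lambda_t:=\frac{1-\tau_t}{\tau_t},\qquad \Pi_{t,n}:=\prod_{s=t}^{n-1}(1-\tau_s),\qquad N_t(y):=\lambda_t\rho(y)^2+\|y-x\|^2,\\
e_t:=y_t-x+u,\qquad D_t=D_t(x;p):=\|y_t-p\|^2-\|x-u-p\|^2 .
\end{gather*}
The recursion $y_{t+1}-x=(1-\tau_t)\big((y_t-x)+(Ty_t-y_t)\big)$ gives
\begin{equation}\label{eq:sum}
y_n-x=\sum_{t<n}\Pi_{t,n}(Ty_t-y_t).
\end{equation}

\begin{lem}
For all $z,\xi\in\cH$ and $t\ge0$,
\begin{align}
\|y_{t+1}-y_t\|^2&\le\tau_t\big(N_t(y_t)-N_t(y_{t+1})\big),\label{eq:descent}\\
\|y_{t+1}-z\|^2&\le(1-\tau_t)\|y_t-z\|^2+\tau_t\big(N_t(z)-N_t(y_{t+1})\big),\label{eq:step}\\
D_{t+1}&\le(1-\tau_t)D_t+2\ip{e_{t+1}-(1-\tau_t)e_t}{\xi}\label{eq:D}\\
&\qquad+\tau_t\big(\phi_{\lambda_t}(p+\xi)-\phi_{\lambda_t}(y_{t+1})-\|e_{t+1}\|^2\big).\notag
\end{align}
\end{lem}

\begin{proof}
The function $h:=\frac12\tau_tN_t$ is $\tau_t$-strongly convex, its gradient is nonexpansive, and $y_{t+1}=y_t-\nabla h(y_t)$. The descent lemma gives \eqref{eq:descent}. Adding to it the strong convexity inequality
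\[
2\ip{y_{t+1}-y_t}{y_t-z}+\tau_t\|y_t-z\|^2\le2h(z)-2h(y_t)
\]
gives \eqref{eq:step}. To obtain \eqref{eq:D}, take $z=p+\xi$ in \eqref{eq:step}. Observe that $N_t(y)$ and $\phi_{\lambda_t}(y)+\|y-x+u\|^2$ differ by a constant, and that $\|y_t-z\|^2-\|x-u-z\|^2=D_t-2\ip{e_t}\xi$.
\end{proof}

In infinite dimensions we cannot use uniform convergence of $Q_n$ on bounded sets. The next lemma replaces it.

\begin{lem}\label{lem:hilbert}
Let $n\to\infty$ along any subsequence, and let the anchor $x=x_n$ vary in a bounded set.
\begin{enumerate}[(i)]
\item We have $Q_{n+1}x_n-Q_nx_n\to0$, and all weak accumulation points of $\{Q_nx_n\}$ lie in $C$.
\item We have $\limsup D_n(x_n;p)\le0$.
\item Suppose that
\begin{equation}\label{eq:slow}
\sup_t\,(1/\tau_{t+1}-1/\tau_t)<\infty .
\end{equation}
If $D_n(x_n;p)\to0$, then $x_n-Q_nx_n\to u$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\|y_{t+1}-y_t\|\le(1-\tau_t)\|y_t-y_{t-1}\|+M|\tau_t-\tau_{t-1}|$. Hence, for $1\le m\le n$,
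\[
\|y_{n+1}-y_n\|\le M\Pi_{m,n+1}+M\sum_{t\ge m}|\tau_t-\tau_{t-1}| .
\]
This proves the first claim, and it follows that $y_n-Ty_n\to0$. By \eqref{eq:rho}, $\rho(y_n)^2\le\ip{y_n-Ty_n}{y_n-p}\to0$. The second claim follows because $\rho$ is weakly lower semicontinuous.

(ii) By (i) and weak compactness, there are numbers $\eps_t\to0$ such that $\ip u{y_{t+1}-p}\le\eps_t$ for all anchors in the bounded set. Put $\pi_{t,n}:=\tau_t\Pi_{t+1,n}$, so that $\sum_{t=m}^{n-1}\pi_{t,n}=1-\Pi_{m,n}$. Iterating \eqref{eq:D} with $\xi=0$ gives
\begin{equation}\label{eq:diss}
D_n+\sum_{t<n}\pi_{t,n}\big(\lambda_t\rho(y_{t+1})^2+\|e_{t+1}\|^2\big)\le\Pi_{0,n}D_0+2\sum_{t<n}\pi_{t,n}\eps_t,
\end{equation}
and the right-hand side tends to $0$.

(iii) Let $\Gamma>0$ bound the supremum in \eqref{eq:slow}, and fix $\delta>0$. For large $n$ let $m$ be the largest index with $\sum_{t=m}^{n-1}\tau_t\ge\delta$. Then $m\to\infty$, this sum is eventually at most $2\delta$, and $\sum_{t=m}^{n-1}\pi_{t,n}\ge1-\exp(-\delta)$. By \eqref{eq:diss} we can choose $s=s(n)\in[m,n-1]$ such that $\lambda_s\rho(y_{s+1})^2+\|e_{s+1}\|^2\to0$. In particular, $N_s(y_{s+1})\to\|u\|^2$.

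For large $t$ we have $\lambda_t\le(1+2\Gamma\tau_{t-1})\lambda_{t-1}$, so \eqref{eq:descent} gives
\[
N_t(y_{t+1})+\|y_{t+1}-y_t\|^2/\tau_t\le(1+2\Gamma\tau_{t-1})N_{t-1}(y_t).
\]
By induction, $\sum_{t=s+1}^{n-1}\|y_{t+1}-y_t\|^2/\tau_t\le\exp(4\Gamma\delta)N_s(y_{s+1})$. The Cauchy--Schwarz inequality yields
\[
\|e_n-e_{s+1}\|^2=\|y_n-y_{s+1}\|^2\le2\delta\exp(4\Gamma\delta)N_s(y_{s+1}).
\]
Therefore $\limsup\|e_n\|^2\le2\delta\exp(4\Gamma\delta)\|u\|^2$. Now let $\delta\to0$.
\end{proof}

For $\lambda>0$, let $Z_\lambda x$ be the minimizer of $\lambda\rho^2+\|\cdot-x\|^2$, and let $E_\lambda(x)$ be the minimal value. We next show that, for slowly decreasing parameters, a sweep obeys the three-point inequality of this proximal mapping up to a summable error.

We first note that $E_\lambda(x)\le d(x,C)^2$. Also, if $\cG$ is regular and $x,y$ range over a bounded set, then
\begin{equation}\label{eq:reg}
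d(x,C)^2-\|y-x\|^2\le2d(x,C)\,d(y,C)\le M\rho(y).
\end{equation}

\begin{lem}\label{lem:three}
Let $\tau_t=(t+2)^{-\gamma}$, where either $0<\gamma<1/2$, or $0<\gamma<1$ and $\cG$ is regular. Define $\Lambda_0:=0$ and $\Lambda_{t+1}:=(1-\tau_t)\Lambda_t+\tau_t\lambda_t$. Then $\Lambda_n$ increases to $\infty$. For every bounded set of anchors there is a summable sequence $\eta_n\ge0$ such that
\begin{equation}\label{eq:three}
\|Q_nx-z\|^2\le\|x-z\|^2+\Lambda_n\rho(z)^2-E_{\Lambda_n}(x)+\eta_n\qquad(z\in\cH,\ n\ge1).
\end{equation}
In particular, $\|Q_nx-Z_{\Lambda_n}x\|^2\le\eta_n$.
\end{lem}

\begin{proof}
Put $\sigma_t:=\Lambda_{t+1}-\Lambda_t=\tau_t(\lambda_t-\Lambda_t)$. The identity
\[
\lambda_{t+1}-\Lambda_{t+1}=(1-\tau_t)(\lambda_t-\Lambda_t)+(\lambda_{t+1}-\lambda_t)
\]
shows that $\sigma_t>0$ and $\sigma_{t+1}\le(1-\tau_t)\sigma_t+\tau_t(t+2)^{\gamma-1}$. By Lemma \ref{lem:seq}(ii), $\sigma_t=O(t^{\gamma-1})$. Hence $\tau_t\Lambda_t=1-\tau_t-\sigma_t\to1$.

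Fix $t\ge1$, and write $\Lambda=\Lambda_{t+1}$, $\hat y=Z_\Lambda x$ and $r=\rho(\hat y)$. Since $x-\hat y=\Lambda(\hat y-T\hat y)$, inequality \eqref{eq:rho} gives
\[
\|y-x\|^2\ge\|\hat y-x\|^2-2\Lambda r(\rho(y)-r)\qquad(y\in\cH).
\]
Add $\lambda\rho(y)^2$ and minimize the right-hand side over the value of $\rho(y)$. This gives $E_\lambda(x)\ge E_\Lambda(x)+\Lambda r^2(1-\Lambda/\lambda)$ for every $\lambda>0$. Moreover,
\[
\Lambda\Big(\frac{1-\tau_t}{\Lambda_t}+\frac{\tau_t}{\lambda_t}\Big)-1=\frac{\tau_t(1-\tau_t)(\lambda_t-\Lambda_t)^2}{\lambda_t\Lambda_t}=\frac{\sigma_t^2}{\Lambda_t}.
\]
Consequently,
\begin{equation}\label{eq:jensen}
(1-\tau_t)E_{\Lambda_t}(x)+\tau_tE_{\lambda_t}(x)\ge E_{\Lambda}(x)-\Lambda r^2\sigma_t^2/\Lambda_t .
\end{equation}
We have $\Lambda r^2\le d(x,C)^2-\|\hat y-x\|^2\le M$. If $\cG$ is regular, then \eqref{eq:reg} gives $\Lambda r^2\le Mr$, and so $\Lambda r^2\le M/\Lambda$. Thus $\Lambda r^2\sigma_t^2/\Lambda_t\le M\tau_tt^{-s}$, where $s=2-2\gamma$ in the first case of the lemma and $s=2-\gamma$ in the second. In both cases $s>1$.

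By \eqref{eq:step}, inequality \eqref{eq:three} holds for $n=1$ with $\eta_1:=\sup_xd(x,C)^2$. By \eqref{eq:step}, \eqref{eq:jensen} and $N_t(y_{t+1})\ge E_{\lambda_t}(x)$, it passes from $t$ to $t+1$ if we set $\eta_{t+1}:=(1-\tau_t)\eta_t+M\tau_tt^{-s}$. Lemma \ref{lem:seq}(ii) gives $\eta_n=O(n^{-s})$. The last assertion is the case $z=Z_{\Lambda_n}x$.
\end{proof}

For parameters of order $1/t$ the preceding error bound is not summable. In this case we let the comparison point move during the sweep.

\begin{lem}\label{lem:harm}
Let $(\cG,u)$ satisfy Condition (H), and let $\tau_t=c/(t+1+c)$ with $c\ge1$. For all sufficiently small $\eps>0$, the following estimates hold for $n\ge m\ge1$, uniformly for anchors $x$ and maximizers $p$ in bounded sets.
\begin{enumerate}[(i)]
\item $\|Q_nx-P_Cx\|\le Mn^{-1/3}$.
\item If $c>1$, then $D_n\le Mn^{-1-\eps}$.
\item If $c=1$, then $(n+1)D_n\le(m+1)D_m+Mm^{-\eps}$.
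\item If $c=1$ and $x=p+u$, then $(n+1)\|e_n\|^2\le Mn^{-\eps}$.
\end{enumerate}
\end{lem}

\begin{proof}
Here $\lambda_t=(t+1)/c$. Put $g_t:=y_t-P_Cx$. By \eqref{eq:reg},
\[
N_t(P_Cx)-N_t(y_{t+1})\le M\rho(y_{t+1})-\lambda_t\rho(y_{t+1})^2\le M/\lambda_t .
\]
Thus \eqref{eq:step} gives $\|g_{t+1}\|^2\le(1-\tau_t)\|g_t\|^2+M\tau_t/(t+1)$. Lemma \ref{lem:seq}(ii) with $s=2/3$ proves (i).

Let $0<\eps\le\min\{\omega,1\}/6$. If $t$ is a power of $2$, put $\zeta_t:=\nu(z_\nu-p)$, where $\nu=t^{1/6}$ and $z_\nu$ comes from Condition (H). Then $\psi_\lambda(\zeta_t)\le\mu+M\nu^{-\omega}$ for all $\lambda\ge\nu$. Between consecutive powers of $2$, define $\zeta_t$ by linear interpolation. For $t$ beyond some $t_0\ge2$ we have $\lambda_t\ge(2t)^{1/6}$. Using the convexity of $\psi_{\lambda_t}$, we obtain for these $t$
\begin{equation}\label{eq:zeta}
\psi_{\lambda_t}(\zeta_t)\le\mu+Mt^{-\eps},\qquad\|\zeta_t\|\le Mt^{1/6},\qquad\|\zeta_t-\zeta_{t-1}\|\le Mt^{-5/6}.
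\end{equation}

Apply \eqref{eq:D} with $\xi=\zeta_t/\lambda_t$. By \eqref{eq:zeta} and the definition of $\mu$, we have $\phi_{\lambda_t}(p+\xi)-\phi_{\lambda_t}(y_{t+1})\le Mt^{-1-\eps}$. Since $e_{t+1}-e_t=g_{t+1}-g_t$ and $(1-\tau_t)/\lambda_t=\tau_t$,
\begin{align*}
2\ip{e_{t+1}-(1-\tau_t)e_t}\xi&=2\tau_t\ip{g_{t+1}-g_t}{\zeta_t}+2\tau_t\ip{e_{t+1}}\xi\\
&\le2\tau_t\ip{g_{t+1}-g_t}{\zeta_t}+\tau_t\big(\tfrac12\|e_{t+1}\|^2+Mt^{-5/3}\big).
\end{align*}
To absorb the first term, put $Y_t:=D_t-2\tau_{t-1}\ip{g_t}{\zeta_{t-1}}$. By (i) and \eqref{eq:zeta},
\[
|Y_t-D_t|\le Mt^{-7/6},\qquad\big|\ip{g_t}{(1-\tau_t)\tau_{t-1}\zeta_{t-1}-\tau_t\zeta_t}\big|\le Mt^{-13/6}.
\]
Combining these estimates, we get
\begin{equation}\label{eq:Y}
Y_{t+1}\le(1-\tau_t)Y_t+M\tau_tt^{-1-\eps}-\tfrac12\tau_t\|e_{t+1}\|^2\qquad(t\ge t_0).
\end{equation}
The quantities $D_t$ and $e_t$ are uniformly bounded, so the indices below $t_0$ affect only the constants.

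If $c>1$, take $\eps<c-1$. Then (ii) follows from \eqref{eq:Y} and Lemma \ref{lem:seq}(ii). If $c=1$, then \eqref{eq:Y} gives $(t+2)Y_{t+1}\le(t+1)Y_t+Mt^{-1-\eps}$, and summation proves (iii). If also $x=p+u$, then $D_t=\|e_t\|^2$, and \eqref{eq:Y} gives
\[
(1+\tau_t/2)Y_{t+1}\le(1-\tau_t)Y_t+M\tau_tt^{-1-\eps}.
\]
Lemma \ref{lem:seq}(ii) applies with $\theta_t=3\tau_t/(2+\tau_t)$, because $t\theta_t\to3/2>1+\eps$. This proves (iv).
\end{proof}

\section{The alternating simultaneous HLWB algorithm}\label{sec:alg}

Each of the families $\cA$ and $\cB$ has its own positive weights and steering sequence. We mark the associated objects by superscripts. The following is the A-S-HLWB algorithm of \cite{CMR}, where $a^n$ and $b^n$ are denoted by $x^{2n-1}$ and $x^{2n}$.

\begin{alg}\label{alg:main}
Choose any $b^0\in\cH$, and for $n=1,2,\ldots$ put
\[
a^n:=Q^\cA_nb^{n-1},\qquad b^n:=Q^\cB_na^n .
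\]
\end{alg}

Thus $b^n=G_nb^{n-1}$, where $G_n:=Q_n^\cB Q_n^\cA$ is nonexpansive and converges pointwise to $S$. With the choices \eqref{eq:triples},
\begin{equation}\label{eq:cycle}
\|G_nx-q\|^2-\|x-q\|^2=D^\cA_n(x;q-v)+D^\cB_n(Q_n^\cA x;q)\qquad(q\in F).
\end{equation}
In a Euclidean space, pointwise convergence of nonexpansive operators is uniform on bounded sets. This applies to $Q_n^\cA$, $Q_n^\cB$ and $G_n$.

\begin{prop}\label{prop:bounded}
Suppose that $\cH$ is Euclidean, or that both steering sequences satisfy \eqref{eq:slow}. If $\{b^n\}$ is bounded, then all its weak accumulation points lie in $F$, and
\begin{equation}\label{eq:gap}
b^{n-1}-a^n\to v\quad\text{and}\quad b^n-a^n\to v\quad\text{in norm}.
\end{equation}
\end{prop}

\begin{proof}
Let $\cH$ be Euclidean, and let $\Omega$ be the compact set of accumulation points of $\{b^n\}$. Since $b^n-Sb^{n-1}\to0$, we have $\Omega\subseteq S(\Omega)$. Take $y\in\Omega$ farthest from $F$, and write $y=Sx$ with $x\in\Omega$. By \eqref{eq:S}, $d(y,F)^2\le d(x,F)^2-\frac12\|x-y\|^2$. Hence $x=y\in F$, and so $\Omega\subseteq F$. Now \eqref{eq:gap} follows from $a^n-P_Ab^{n-1}\to0$ and $b^n-Sb^{n-1}\to0$.

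Now assume \eqref{eq:slow}. Fix $q\in F$, and put $r_n:=\|b^n-q\|^2$ and $s_n:=\|b^n-b^{n-1}\|$. By \eqref{eq:cycle} and Lemma \ref{lem:hilbert}(ii),(iii), the relations \eqref{eq:gap} hold along every subsequence on which $\liminf(r_n-r_{n-1})\ge0$. In particular, $s_n\to0$ along such a subsequence.

Given $\eps>0$, there is therefore $\delta>0$ such that, for large $n$, the inequality $s_n>\eps$ implies $r_n\le r_{n-1}-\delta$. As $\{r_n\}$ is bounded, there is $W$ such that any $W$ consecutive large indices include one with $s_n\le\eps$. On the other hand, Lemma \ref{lem:hilbert}(i) gives
\[
s_{n+1}\le s_n+\|G_{n+1}b^{n-1}-G_nb^{n-1}\|=s_n+o(1).
\]
Hence $\limsup s_n\le\eps$. It follows that $s_n\to0$ and $r_n-r_{n-1}\to0$, so \eqref{eq:gap} holds along the whole sequence. If $b$ is a weak accumulation point of $\{b^n\}$, then $b\in B$ and $b-v\in A$, by Lemma \ref{lem:hilbert}(i) and \eqref{eq:gap}.
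\end{proof}

\section{Convergence of the A-S-HLWB algorithm}\label{sec:conv}

We need one more lemma before the main theorem.

\begin{lem}\label{lem:bdd}
The sequence $\{b^n\}$ is bounded if $\cH$ is Euclidean and $F$ is bounded. It is also bounded, in any Hilbert space, if at least one of the sets $A_i$, $B_j$ is bounded.
\end{lem}

\begin{proof}
Fix $q\in F$. In the first case choose $R$ such that $F$ lies in the open ball of radius $R$ about $q$. By \eqref{eq:S}, $\|Sx-q\|<R$ on the boundary sphere. By compactness and uniform convergence, $\|G_nx-q\|\le R$ on this sphere for all large $n$. If $x$ is outside the ball and the segment $[q,x]$ meets the sphere at $x'$, then $\|G_nx-q\|\le\|x-x'\|+R=\|x-q\|$. If $x$ is inside, then $\|G_nx-q\|\le R+\|G_nq-q\|$. Thus $\|b^n-q\|\le\max\{\|b^{n-1}-q\|,R+1\}$ for large $n$.

For the second case, let $C_1$ be a bounded member of $\cG$ and let $p\in C$. Then $\|Ty-p\|\le(1-w_1)\|y-p\|+\operatorname{diam}C_1$. Hence, for large $n$,
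\[
\|Q_nx-p\|\le(1-w_1/2)\|x-p\|+\operatorname{diam}C_1 .
\]
The sweep of the other family does not increase the distance to a point of its intersection. Therefore $\|b^n-q\|\le(1-w_1/2)\|b^{n-1}-q\|+M$ for large $n$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\cA$ and $\cB$ be finite families of closed convex subsets of a real Hilbert space $\cH$, whose intersections $A$ and $B$ have a best approximation pair. Let $(a^n,b^n)$ be generated by Algorithm \ref{alg:main}, with any positive weights and any starting point. Assume one of the following.
\begin{enumerate}[(i)]
\item The space is Euclidean and the best approximation pair is unique.
\item The best approximation pair is unique, at least one of the sets $A_i$, $B_j$ is bounded, and both steering sequences satisfy \eqref{eq:slow}.
\item The pairs $(\cA,v)$ and $(\cB,-v)$ satisfy Condition (H), for instance by Proposition \ref{prop:H}, and each steering sequence has the form $c/(t+1+c)$ with some $c>1$.
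\item The space is Euclidean, $F$ is bounded, all the sets are semialgebraic, both families are regular, and $\tau^\cA_t=\tau^\cB_t=(t+2)^{-\gamma}$ with $0<\gamma\le1$.
\item The space is Euclidean, $F$ is bounded, all the sets are definable, and $\tau^\cA_t=\tau^\cB_t=(t+2)^{-\gamma}$ with $0<\gamma<1/2$.
\end{enumerate}
Then $(a^n,b^n)$ converges weakly to a best approximation pair, and hence in norm if $\cH$ is Euclidean. Moreover, \eqref{eq:gap} holds, so that $\|a^n-b^n\|$ and $\|a^n-b^{n-1}\|$ tend to $\operatorname{dist}(A,B)$.
\end{thm}

\begin{proof}
In case (iii), identity \eqref{eq:cycle} and Lemma \ref{lem:harm}(ii) show that, for each $q\in F$ and each bounded set $K$,
\begin{equation}\label{eq:fejer}
\|G_nx-q\|^2\le\|x-q\|^2+Mn^{-1-\eps}\qquad(x\in K).
\end{equation}
Take for $K$ the closed unit ball about $q$, and choose $n_0$ with $M\sum_{n\ge n_0}n^{-1-\eps}\le1$. By induction, $G_n\cdots G_{n_0}q\in K$ for all $n\ge n_0$. Since the operators $G_n$ are nonexpansive, $\{b^n\}$ is bounded. Note also that \eqref{eq:slow} holds in this case.

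In the other cases $\{b^n\}$ is bounded by Lemma \ref{lem:bdd}. Thus Proposition \ref{prop:bounded} applies in all five cases, and it remains to prove that $\{b^n\}$ converges weakly.

\medskip\noindent\textbf{Cases (i)--(iii).} In (i) and (ii) the set $F$ is a singleton, and we are done. In (iii), inequality \eqref{eq:fejer} and Lemma \ref{lem:seq}(i) show that $\|b^n-q\|$ converges for every $q\in F$. Hence $\ip{b^n}{q-q'}$ converges for any two weak accumulation points $q,q'$. This forces $q=q'$, as in Opial's lemma.

\medskip\noindent\textbf{Case (v), and case (iv) with $\gamma<1$.} Apply Lemma \ref{lem:three} to both families, with a common sequence $\eta_n$. Put $\hat a^n:=Z^\cA_{\Lambda_n}b^{n-1}$ and $\hat b^n:=Z^\cB_{\Lambda_n}a^n$. Then $\|a^n-\hat a^n\|^2\le\eta_n$ and $\|b^n-\hat b^n\|^2\le\eta_n$. Let $K\subseteq\cH^2$ be a closed ball containing all the pairs $(\hat a^n,\hat b^n)$, and define
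\[
\Phi_\lambda(a,b):=\|a-b\|^2+\lambda\rho^\cA(a)^2+\lambda\rho^\cB(b)^2,\qquad\Psi_\lambda:=\Phi_\lambda-\min_K\Phi_\lambda .
\]

Fix $(a,b)\in K$, and write $h=b-a$, $\hat h=\hat b^n-\hat a^n$ and $\xi=a^n-\hat a^n$. Add \eqref{eq:three} for $\cA$, with $z=a$, to \eqref{eq:three} for $\cB$, with $z=b$. The result is
\[
\|b^n-b\|^2-\|b^{n-1}-b\|^2\le\Psi_{\Lambda_n}(a,b)-\Psi_{\Lambda_n}(\hat a^n,\hat b^n)+\Delta+2\eta_n,
\]
where
\begin{align*}
\Delta&=2\ip{b^{n-1}-a^n}h-\|h\|^2+\|\hat h\|^2-\|b^{n-1}-\hat a^n\|^2-\|a^n-\hat b^n\|^2\\
&=2\ip\xi{\hat h-h}-\|b^{n-1}-\hat a^n-h\|^2-\|\xi\|^2\le4\eta_n+\tfrac14\|\hat h-h\|^2 .
\end{align*}
The function $\Psi_{\Lambda_n}$ is nonnegative at the midpoint of the two pairs. By convexity and the parallelogram law, $\frac12\|\hat h-h\|^2\le\Psi_{\Lambda_n}(a,b)+\Psi_{\Lambda_n}(\hat a^n,\hat b^n)$. Therefore
\begin{equation}\label{eq:pen}
\|b^n-b\|^2\le\|b^{n-1}-b\|^2+\tfrac32\Psi_{\Lambda_n}(a,b)-\tfrac12\Psi_{\Lambda_n}(\hat a^n,\hat b^n)+6\eta_n .
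\end{equation}

For a closed ball $U$ with center in $K$, let $m_U(\lambda)$ be the minimum of $\Psi_\lambda$ over $U\cap K$, and let $(a_U(\lambda),b_U(\lambda))$ be the minimizer of least norm. These functions of $\lambda$ are definable. Each coordinate of $b_U$ is bounded and eventually monotone, and $\Lambda_n$ increases to $\infty$. Hence $\sum_n\|b_U(\Lambda_{n+1})-b_U(\Lambda_n)\|<\infty$, and $b_U(\Lambda_n)$ has a limit $b_U^\infty$.

Call $U$ \emph{good} if $\sum_nm_U(\Lambda_n)<\infty$. For a good ball, apply \eqref{eq:pen} at $(a_U(\Lambda_n),b_U(\Lambda_n))$, and apply Lemma \ref{lem:seq}(i) to $r_n=\|b^n-b_U(\Lambda_n)\|^2$. We find that $\|b^n-b_U^\infty\|$ converges and that
\begin{equation}\label{eq:summable}
\sum_n\Psi_{\Lambda_n}(\hat a^n,\hat b^n)<\infty .
\end{equation}
The ball $K$ is good, since $m_K=0$. Thus \eqref{eq:summable} does hold.

Given $\delta>0$, cover the set of accumulation points of $\{(\hat a^n,\hat b^n)\}$ by the interiors of finitely many closed balls of radius $\delta$, centered at accumulation points. For large $n$ the pair $(\hat a^n,\hat b^n)$ belongs to one of them. By Theorem \ref{thm:tame}(ii), applied to the differences $m_U-m_{U'}$, one fixed ball $U$ of the cover has the smallest value $m_U(\lambda)$ for all large $\lambda$. Then $m_U(\Lambda_n)\le\Psi_{\Lambda_n}(\hat a^n,\hat b^n)$ for large $n$, so $U$ is good. The center of $U$ is an accumulation point of $\{(a^n,b^n)\}$, and hence $\lim\|b^n-b_U^\infty\|\le\delta$. As $\delta$ is arbitrary, $\{b^n\}$ is a Cauchy sequence.

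\medskip\noindent\textbf{Case (iv) with $\gamma=1$.} By Proposition \ref{prop:H}, Lemma \ref{lem:harm} applies to both families with $c=1$. The first steps of a sweep may now cause a drift of order $1/n$ along $F$. We show that the iterates converge to an equilibrium of this drift.

\emph{Step 1: the drift has an equilibrium.} For $q\in F$ define the continuous mapping
\[
V_n(q):=(n+1)\big[(Q_n^\cA q-q)+(Q_n^\cB(q-v)-(q-v))\big].
\]
Thus $V_n(q)=(n+1)(e_n^\cA+e_n^\cB)$, where the anchors are $q$ and $q-v$, respectively. For $q'\in F$, each of $D_n^\cA(q;q'-v)$ and $D_n^\cB(q-v;q')$ has the form $2\ip{e_n}{q-q'}+\|e_n\|^2$. By Lemma \ref{lem:harm}(iv), uniformly in $q,q'\in F$,
\begin{equation}\label{eq:DV}
(n+1)\big[D_n^\cA(q;q'-v)+D_n^\cB(q-v;q')\big]=2\ip{V_n(q)}{q-q'}+O(n^{-\eps}).
\end{equation}
Lemma \ref{lem:harm}(iii) now gives
\begin{equation}\label{eq:almost}
\ip{V_n(q)}{q-q'}\le\ip{V_m(q)}{q-q'}+Mm^{-\eps}\qquad(n\ge m).
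\end{equation}
Call $q^*\in F$ an \emph{equilibrium} if there is $M$ such that
\[
\ip{V_m(q^*)}{q-q^*}\le Mm^{-\eps}\qquad(q\in F,\ m\ge1).
\]
By Brouwer's theorem there are $q_n\in F$ with $q_n=P_F(q_n+V_n(q_n))$. This means that $\ip{V_n(q_n)}{q_n-q}\ge0$ for all $q\in F$. By \eqref{eq:almost}, every accumulation point of $\{q_n\}$ is an equilibrium.

\emph{Step 2: monotonicity.} Let $y_t=Q_tx$ and $y_t'=Q_tx'$, and put
\[
\chi_t:=\sum_\ell w_\ell\big\|(y_t-P_{C_\ell}y_t)-(y_t'-P_{C_\ell}y_t')\big\|^2 .
\]
Convexity of the squared norm and firm nonexpansiveness give
\[
(t+2)\|y_{t+1}-y_{t+1}'\|^2\le\|x-x'\|^2+(t+1)\big(\|y_t-y_t'\|^2-\chi_t\big).
\]
Summing, we obtain $(n+1)(\|y_n-y_n'\|^2-\|x-x'\|^2)\le-\sum_{t<n}(t+1)\chi_t$. Use this for $\cA$ with anchors $q,q'\in F$, and for $\cB$ with anchors $q-v,q'-v$. If $R_n(q,q')$ denotes the total of the two sums $\sum_{t<n}(t+1)\chi_t$, then
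\begin{equation}\label{eq:mono}
2\ip{V_n(q)-V_n(q')}{q-q'}\le-R_n(q,q').
\end{equation}
The function $R_n$ is nonnegative, continuous, and nondecreasing in $n$.

Suppose that $R_n(q,q')=0$ for all $n$. Then, for both families, $y_t-P_{C_\ell}y_t=y_t'-P_{C_\ell}y_t'$ for all $t$ and $\ell$. By \eqref{eq:sum}, $y_t-y_t'=q-q'$, and therefore $P_{C_\ell}y_t-P_{C_\ell}y_t'=q-q'$. The vector $y_t-P_{C_\ell}y_t$ is normal to $C_\ell$ at both of these projections, so it is orthogonal to $q-q'$. Using \eqref{eq:sum} again, we get $V_n(q)=V_n(q')\perp q-q'$ for all $n$. Consequently, \emph{if $q'$ is an equilibrium and $R_n(q,q')=0$ for all $n$, then $q$ is an equilibrium.}

\emph{Step 3: the distance to $F$.} Put $\bar b^n:=P_Fb^{n-1}$ and $\delta_n:=d(b^{n-1},F)$. We know that $\delta_n\to0$. By Lemma \ref{lem:harm}(i),
\begin{equation}\label{eq:near}
\|b^n-Sb^{n-1}\|\le Mn^{-1/3},\qquad\|a^n-(\bar b^n-v)\|\le\delta_n+Mn^{-1/3}.
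\end{equation}
By \eqref{eq:S}, the continuous semialgebraic function $d(x,F)-d(Sx,F)$ is nonnegative and vanishes only on $F$. Theorem \ref{thm:tame}(iv) therefore gives an integer $k\ge1$ such that
\[
\delta_n^k\le M(\delta_n-\delta_{n+1})+Mn^{-1/3}.
\]
Summation and H\"older's inequality yield $\sum_{W\le n<2W}\delta_n\le MW^{1-1/(3k)}$ for every positive integer $W$. Put $m_n:=\lceil n^{1/(6k)}\rceil\le n$. Summing over dyadic blocks, we see that
\begin{equation}\label{eq:err}
\sum_n\frac{\varrho_n}{n+1}<\infty,\qquad\text{where }\varrho_n:=m_n^{-\eps}+m_n(\delta_n+n^{-1/3}).
\end{equation}

\emph{Step 4: convergence.} Let $q^*$ be any equilibrium, and write $m=m_n$. On bounded sets, $D_m(x;p)$ is Lipschitz in $x$ with a constant independent of $m$. We use \eqref{eq:cycle} and Lemma \ref{lem:harm}(iii), then \eqref{eq:near} and \eqref{eq:DV}, and finally \eqref{eq:mono} and the definition of an equilibrium:
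\begin{align*}
(n+1)\big(\|b^n&-q^*\|^2-\|b^{n-1}-q^*\|^2\big)\\
&\le(m+1)\big[D_m^\cA(b^{n-1};q^*-v)+D_m^\cB(a^n;q^*)\big]+Mm^{-\eps}\\
&\le2\ip{V_m(\bar b^n)}{\bar b^n-q^*}+M\varrho_n\\
&\le-R_m(\bar b^n,q^*)+M\varrho_n .
\end{align*}
By \eqref{eq:err} and Lemma \ref{lem:seq}(i), the sequence $\|b^n-q^*\|$ converges and
\[
\sum_n\frac{R_{m_n}(\bar b^n,q^*)}{n+1}<\infty .
\]
Hence there is a subsequence along which $R_{m_n}(\bar b^n,q^*)\to0$ and $\bar b^n$ tends to some $\bar q\in F$. Since $m_n\to\infty$, we get $R_m(\bar q,q^*)=0$ for every fixed $m$. By Step 2, $\bar q$ is an equilibrium, so $\|b^n-\bar q\|$ converges as well. Since $\delta_n\to0$, the point $\bar q$ is an accumulation point of $\{b^n\}$. Thus $b^n\to\bar q$.
\end{proof}

\section{Examples of divergence}\label{sec:ex}

In the following examples the weights and the starting point are arbitrary but fixed, and subscripts of vectors denote coordinates. The first example shows that uniqueness cannot simply be deleted from the theorem of \cite{CMR}. For other oscillation phenomena in convex optimization, see \cite{BP}.

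\begin{example}[Compact sets, any steering sequences]
Let $\Sigma=[-1,1]\times\{0\}\times\{0\}$. Let $\mathcal X$ be the space of compact convex sets $X$ with $\Sigma\subseteq X\subseteq[-1,1]\times[0,1]^2$, which is complete in the Hausdorff metric. Take
\[
A_1=[-1,1]\times[0,1]\times\{0\},\qquad A_2=X,\qquad B_1=\Sigma+(0,2,0).
\]
Each $b^n$ depends continuously on $X$. Given $X\in\mathcal X$ and $\delta\in(0,1)$, let $X^\pm$ be the convex hull of the point $(\pm1,\delta,0)$ and the image of $X$ under $x\mapsto(x_1,x_2,(1-\delta)x_3+\delta x_2)$. Then $X^\pm\in\mathcal X$ is within distance $\delta$ of $X$, and $A_1\cap X^\pm$ is the triangle spanned by $\Sigma$ and $(\pm1,\delta,0)$. For $A_2=X^\pm$ the best approximation pair is unique, so $b^n\to(\pm1,2,0)$.

Hence, for each $n_0$ and each sign, the set of those $X$ for which $\pm b_1^n>1/2$ for some $n\ge n_0$ is open and dense. By Baire's theorem, $\{b^n\}$ diverges for a dense set of $X\in\mathcal X$.
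\end{example}

The next example shows that the mere existence of a best approximation pair does not even imply boundedness. In particular, $F$ must be assumed bounded in Theorem \ref{thm:main}(v), and Condition (H) cannot be omitted in (iii).

\begin{example}[Semialgebraic sets, any steering sequences]
In $\mathbb R^3$ take
\[
A_1=\{x_3\le0\},\qquad A_2=\{x_2^2\le2x_1x_3,\ x_1\ge0,\ x_3\ge0\},\qquad B_1=\{x_2\ge1\}.
\]
Then $A=[0,\infty)\times\{0\}\times\{0\}$ and $v=(0,1,0)$. Suppose that $\{b^n\}$ is bounded. The cone $A_2$ is self-dual, so $P_{A_2}y-y\in A_2$ for every $y$. By \eqref{eq:sum}, the first two coordinates of $a^n-b^{n-1}$ are those of a vector $\xi^n\in A_2$ with $\|\xi^n\|\le Mn$. By Proposition \ref{prop:bounded}, $\xi_2^n\to-1$. Hence $\xi_1^n\ge(\xi_2^n)^2/(2\xi_3^n)\ge1/(Mn)$ for large $n$. The sweeps of $\cB$ preserve the first coordinate, so $b^n_1\to\infty$, a contradiction.
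\end{example}

The requirement $c>1$ in (iii) cannot be weakened to $c\ge1$, and $F$ must be assumed bounded in (iv).

\begin{example}[Regular semialgebraic families, $\tau_t=1/(t+2)$]
In $\mathbb R^2$ take
\[
A_1=\{x_2\le0\},\qquad A_2=\{x_1>0,\ x_2\le1-1/x_1\},\qquad B_1=\{x_2\ge2\}.
\]
Both intersections have interior points, and $F=[1,\infty)\times\{2\}$. None of the projections decreases the first coordinate, and $P_{A_2}$ strictly increases it at every point of $F$. If $\{b^n\}$ were bounded, it would approach a compact part of $F$. The term $t=0$ in \eqref{eq:sum} would then give $b^n_1-b^{n-1}_1\ge1/(Mn)$ for large $n$, which is impossible.
\end{example}

Finally, when the pair is not unique, arbitrary steering sequences cannot be allowed even for polyhedra.

\begin{example}[Polyhedra, bounded $F$]
In $\mathbb R^2$ take $A_1=\{x_1\ge-1,\ x_2\le0\}$ and $A_2=\{x_2\le x_1+2\}$, and let $B_j=(0,10)-A_j$ for $j=1,2$. Then $A=A_1\subseteq\operatorname{int}A_2$, $B=B_1\subseteq\operatorname{int}B_2$ and $F=[-1,1]\times\{10\}$. Projections from $\cA$ never decrease the first coordinate, and projections from $\cB$ never increase it.

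Suppose that $\tau_t^\cA=1/(t+3)$ and $\tau_t^\cB=2/(t+3)$ for all large $t$. We claim that $a_1^n>1$ infinitely often. Otherwise, in all late sweeps of $\cB$ the points $y_t$ have first coordinate at most $1$, so $P_{B_1}$ does not change this coordinate. By uniform convergence, $y_t\in B_2$ for $t\ge t_0$, with $t_0$ independent of $n$. By \eqref{eq:sum}, $a_1^n-b_1^n=O(n^{-2})$. Since $F\cap A_2=\emptyset$, the term $t=0$ of \eqref{eq:sum} gives $a_1^n-b_1^{n-1}\ge1/(Mn)$ for large $n$. This contradicts Lemma \ref{lem:bdd}.

If the two tails are interchanged, then likewise $b_1^n<-1$ infinitely often. The pair $(a^n,b^n)$ depends only on the parameters with $t<n$. We can therefore interchange the tails at successive times $t_j\ge2^j$, each time after the corresponding event has occurred. The resulting sequences are steering sequences. For them $\{b^n\}$ diverges, because both events occur infinitely often and $a^n_1-b^n_1\to0$.
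\end{example}

\section{Concluding remarks and lines for further investigation}\label{sec:end}

Several questions remain open. We do not know whether regularity alone can replace Condition (H) in Theorem \ref{thm:main}(iii), or whether part (v) holds for $1/2\le\gamma\le1$. We also do not know whether \eqref{eq:slow} is needed in part (ii). Our proofs give no rate of convergence for the pairs $(a^n,b^n)$, and they do not address spaces other than Hilbert spaces. Finally, they rely on the fact that a simultaneous HLWB step is a gradient step. It would be of interest to find a substitute for this fact for the cyclic sweeps of \cite{ACJ}, where the need for rapidly growing sweeps was left undecided.

\end{document}
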